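# Efficient Closed-Form Estimation Characterizes Bayesian Networks among Marginal Chain Graph Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Decomposable models and Bayesian networks can be estimated efficiently by multiplying and dividing marginal tables. This paper proves a converse for the dependency models of chain graphs with hidden nodes, which include undirected and ancestral graphs, and for positive discrete distributions. Unless such a model is isomorphic to a dag, no consistent, differentiable, closed-form estimator comes within a constant factor of the optimal variance on all finite domains. A closed form may use arbitrary real functions, but it treats the values of each variable as unordered, names boundedly many of them, and nests sums or other aggregates to a bounded depth. The same holds for closed-form influence functions. For undirected graphs, this gives a new characterization of decomposable models.

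## 1. Introduction

A graphical model becomes usable only when numbers are attached to it. For a directed acyclic graph (dag), these are read from the data by a product formula whose shape does not depend on how many values the variables take. For most other graphs, they are found by iteration.

This contrast is one of the main reasons for studying decomposable models. De Campos (1996) characterized them by adding one independence axiom to those of Pearl and Paz (1985) for undirected graphs. Among undirected models, they are also the only ones whose maximum likelihood estimates are direct, or rational in the data (Haberman, 1974; Geiger, Meek, & Sturmfels, 2006).

However, results about maximum likelihood do not show that iteration is needed for good estimation. Many estimators share the asymptotic variance of maximum likelihood (Neyman, 1949), and every positive undirected model has a consistent estimator in closed form (Abbeel, Koller, & Ng, 2006). Some other formula, perhaps involving logarithms or special functions, might therefore be efficient, or lose only a fixed fraction of the sample.

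The objective of this paper is to exclude that possibility. We consider the dependency models obtained by hiding nodes of a chain graph, with positive discrete distributions. If such a model is not isomorphic to a dag, then every consistent, differentiable formula of nesting depth $d$, naming at most $d$ values, has variance at least a constant times $r/(d\,3^d)$ times the optimum in some problem with at most $r$ unordered values per variable. For a non-chordal undirected graph, the loss is unbounded on a single, sufficiently large domain.

Our approach is to arrange the values of the variables around a long ring. An efficient estimator must combine observations with signs that alternate around the ring, whereas a formula cannot tell two distant neighbours apart. The latter fact is an instance of the locality of aggregate logics (Hella, Libkin, Nurmonen, & Wong, 2001). One new independence axiom lets us find such a ring in every model of the class that is not a dag model.

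Section 2 fixes the notation. Section 3 defines closed forms and proves their locality. Section 4 contains the characterization. Section 5 compares it with earlier work, and Section 6 states what remains open.

## 2. Preliminaries

A *dependency model* $M$ on a set $U$ of $n$ variables is a collection of statements $I(X,Y|Z)$ about disjoint subsets of $U$. A *domain* is a product $\mathcal X=\prod_{\alpha\in U}\mathcal X_\alpha$ of finite sets, and a *table* is a real function on $\mathcal X$. We write $f\cdot g=\sum_x f(x)g(x)$, and $p_R$ for the marginal of $p$ on $R\subseteq U$. On a given domain, $\mathcal P(M)$ is the set of strictly positive distributions satisfying every statement of $M$.

A *chain graph* $G$ has lines and arrows, and no cycle made of lines and at least one arrow with all its arrows pointing forward. We use the following notions.

- A *component* $\tau$ is a connected component of the lines. Its parents, $\mathrm{pa}(\tau)$, are the nodes sending an arrow into it.
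- The *anterior set* $\mathrm{an}(S)$ consists of $S$ and the nodes from which $S$ can be reached along lines and forward arrows.
- For an anterior set $A$, the *moral graph* $G^m_A$ is obtained from the subgraph on $A$ by joining any two parents of each component in $A$ and dropping directions.
- $Z$ *separates* $X$ from $Y$ if it meets every path between them in $G^m_{\mathrm{an}(X\cup Y\cup Z)}$.

A model is *isomorphic* to a graph on $U$ if its statements are exactly the separations of that graph.

**Definition 1** *A dependency model on $U$ is a marginal chain graph model if its statements are the separations, among subsets of $U$, of a chain graph whose node set contains $U$. The remaining nodes are called hidden.*

This class was studied by Sadeghi (2016). It contains the models of undirected graphs, chain graphs, and dags with hidden nodes. It also contains those of ancestral graphs (Richardson & Spirtes, 2002), as one sees by replacing each bidirected edge with a hidden common parent. Note that $\mathcal P(M)$ is defined by the independence statements alone.

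Let $G^\tau$ be the undirected graph on $\tau\cup\mathrm{pa}(\tau)$ obtained by dropping directions and making $\mathrm{pa}(\tau)$ complete. We need two known facts about a model $M$ isomorphic to a chain graph $G$ on $U$.

(K1) A positive distribution belongs to $\mathcal P(M)$ if, and only if, it is a product of conditional distributions $p(x_\tau|x_{\mathrm{pa}(\tau)})$, each of which is a product of functions on complete sets of $G^\tau$ (Frydenberg, 1990; Lauritzen, 1996).

(K2) $M$ is isomorphic to a dag if, and only if, every $G^\tau$ is chordal (Andersson, Madigan, & Perlman, 1997).

We measure efficiency in the usual way (van der Vaart, 1998). Let $p\in\mathcal P(M)$, and let $h$ be a table whose mean $E_ph$ is to be estimated. A *tangent direction* at $p$ is the derivative $w$ of a differentiable curve in $\mathcal P(M)$ through $p$. An *influence function* for $(p,h)$ is a table $\varphi$ such that

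$$\varphi\cdot w=h\cdot w\quad\text{for every tangent direction } w.$$

The *information bound* $V(p,h)$ is the least variance $\mathrm{Var}_p\,\varphi$ of an influence function.

A *regular estimator* is a map $\Phi$ from positive distributions to tables which, at every $p\in\mathcal P(M)$, is differentiable and satisfies $\Phi(p)=p$. Its values need not lie in the model. It yields the influence function

$$\varphi(z)=\lim_{\varepsilon\to0}\frac{h\cdot\Phi\big((1-\varepsilon)p+\varepsilon \mathbf 1_z\big)-h\cdot p}{\varepsilon},\tag{1}$$

where $\mathbf 1_z$ is the point mass at $z$. By the delta method, $\mathrm{Var}_p\,\varphi$ is the asymptotic variance of $h\cdot\Phi(u)$ when $u$ is the empirical distribution. The estimator is *efficient* if this variance equals $V(p,h)$ for all $p$ and $h$.

**Lemma 1** *Let $m$ be a function of $x_R$ such that $E_p[m\log q_R]=0$ for all $q\in\mathcal P(M)$. Then $m\cdot w=0$ for every tangent direction $w$ at $p$.*

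**Proof:** Differentiating along a curve through $p$ gives $0=E_p[m\,w_R/p_R]=m\cdot w$. □

So $h-m$ is an influence function. Its variance is attained by the consistent statistic $h\cdot u-E_p[m\log u_R]$. All our upper bounds on $V(p,h)$ arise in this way, and so they are attainable even if the model has singularities.

## 3. Closed Forms and Locality

A formula uses *indices*, each ranging over the values of one variable. It may also *name* particular values, such as baseline categories, and use them in place of indices.

**Definition 2** *Formulas in given input tables are built by three rules:*

1. *An entry $q(\xi_1,\dots,\xi_n)$ of an input table is a formula, and so is an indicator $[\xi=\xi']$ comparing two values of the same variable.*
2. *If $t_1,\dots,t_k$ are formulas, so is $F(t_1,\dots,t_k)$, for any function $F:\mathbb R^k\to\mathbb R$.*
3. *If $t$ is a formula and $\xi$ is an index, so is any real function of the multiset of values taken by $t$ as $\xi$ varies. This binds $\xi$.*

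*The depth is the greatest number of nested uses of rule 3. A formula has rank at most $d$ if its depth is at most $d$ and it names at most $d$ values.*

Rule 3 includes sums, products, maxima and medians. The length of a formula is unrestricted, and a different formula may be used on each domain. The canonical-factor estimator of Abbeel et al. (2006) has bounded rank, and keeps bounded rank after any fixed number of cycles of proportional fitting.

The classical example is the estimator of a dag model. With $\mathrm{fa}(\alpha)=\{\alpha\}\cup\mathrm{pa}(\alpha)$, it is

$$\Phi(u)(x)=\prod_{\alpha\in U}\frac{u_{\mathrm{fa}(\alpha)}(x)}{u_{\mathrm{pa}(\alpha)}(x)}.\tag{2}$$

It is regular, and its influence function is $\varphi=\sum_\alpha\varphi_\alpha$, where

$$\varphi_\alpha=E_p[h|x_{\mathrm{fa}(\alpha)}]-E_p[h|x_{\mathrm{pa}(\alpha)}].$$

Both $\Phi$ and $\varphi$ have rank at most $n$. Multiplying each conditional table of $p$ by $1+\varepsilon\varphi_\alpha$ shows that $p\varphi$ is a tangent direction. Hence every influence function $\varphi'$ satisfies $E_p[\varphi'\varphi]=E_p[\varphi^2]$, and (2) is efficient by the Cauchy–Schwarz inequality.

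Call an influence function *$d$-explicit* if it is given by a formula of rank at most $d$ in $p$ and $h$, or if it comes through (1) from a regular estimator of rank at most $d$. In the second case, each difference quotient in (1) is a formula in $p$ and $h$: the point mass is a product of indicators, and the product with $h$ takes $n$ sums. Therefore:

(E) A $d$-explicit influence function is a pointwise limit of formulas in $p$ and $h$ of depth at most $d+n$, which together name at most $d$ values.

We now describe the domains on which formulas will be tested. The *ring* has the integers modulo $2N$ as its *sites*, with consecutive sites adjacent. In a *ring domain*, a value of a variable consists of a *label* from a finite set and, for some variables, also a site. Each of the latter variables ranges either over all even sites or over all odd sites.

Fix a list of sites, called *anchors*. A table is *local* if its entry at $x$ depends only on the labels of $x$ and on which of the anchors and sites of $x$ are equal or adjacent. The next lemma is a special case of a standard argument (Hella et al., 2001), which we give in full.

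**Lemma 2** *Consider a formula of depth at most $D$ in local tables, and suppose that the sites of its named values are anchors. Let $c$ be a site at distance at least $3^D+2$ from every anchor. If the sites assigned to the free indices lie in $\{c-1,c,c+1\}$, then exchanging $c-1$ and $c+1$ in that assignment does not change the value of the formula.*

**Proof:** For a list $a$ of sites, let $B_\rho(a)$ be the subgraph induced by the sites within distance $\rho$ of $a$. Call two lists *$\rho$-similar* if a parity-preserving isomorphism between these subgraphs takes the first list to the second. Such an isomorphism restricts to smaller radii and to sublists.

Suppose that $a$ and $a'$ are $(3\rho+1)$-similar through $\iota$. Restrict $\iota$ to $B_{2\rho+1}(a)$ and extend it to a parity-preserving permutation $\lambda$ of the ring. We claim that $(a,b)$ and $(a',\lambda b)$ are $\rho$-similar for every site $b$. If $b\in B_{2\rho+1}(a)$, a restriction of $\iota$ shows this. Otherwise $B_\rho(b)$ is disjoint from, and not adjacent to, $B_\rho(a)$, and the same holds for $\lambda b$ and $a'$. We then use $\iota$ on $B_\rho(a)$ and a rotation on $B_\rho(b)$.

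Put $\rho_j=(3^j-1)/2$, so that $\rho_{j+1}=3\rho_j+1$. We show by induction that a formula of depth at most $j$ takes equal values at two assignments that have the same labels and whose lists of sites, preceded by the anchors, are $\rho_j$-similar. For rule 1 this holds because the tables are local, and for rule 2 it is immediate. For rule 3, apply $\lambda$ to the site of the bound index, if it has one, and keep its label. This matches the two multisets of values.

Finally, the neighbourhoods of radius $\rho_D$ of the anchors and of $\{c-1,c,c+1\}$ are disjoint and not adjacent. The identity on the first and the reflection about $c$ on the second give the required similarity. □

We shall apply this with $D=d+2n$ and at most $d+2$ anchors: two for $h$, and the rest for the named values. A site is *far* if it satisfies the distance condition of Lemma 2, and *near* otherwise. The number of near sites is at most

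$$\Lambda=(d+2)\,(2\cdot3^{d+2n}+3).$$

## 4. Characterizing the Models with Efficient Closed Forms

**Definition 3** *A dependency model $M$ is hard if, for every $d\ge1$ and every odd $N>2\Lambda+1$, there are a domain with at most $2N$ values per variable, a distribution $p\in\mathcal P(M)$ and a table $h$ such that $V(p,h)>0$ and every $d$-explicit influence function satisfies*

$$\mathrm{Var}_p\,\varphi\ \ge\ \frac{N}{2\Lambda}\,V(p,h).$$

**Theorem 1** *A marginal chain graph model $M$ is either isomorphic to a dag or hard. Consequently, the following are equivalent:*

1. *$M$ is isomorphic to a dag.*
2. *A single formula gives an efficient regular estimator on every domain.*
3. *There are $d$ and $K$ such that, on every domain, some regular estimator of rank at most $d$ has asymptotic variance at most $K\,V(p,h)$ for all $p\in\mathcal P(M)$ and all $h$.*
4. *There are $d$ and $K$ such that, for every domain, every $p\in\mathcal P(M)$ and every $h$, some formula of rank at most $d$ in $p$ and $h$ gives an influence function with variance at most $K\,V(p,h)$.*

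The proof has three steps. We show that the failure of one axiom makes a model hard, that the same axiom allows all hidden nodes to be removed, and that a chordless cycle makes a chain graph model hard.

Following Hu and Evans (2023), say that $I(X,Y|Z)$ *constrains* a set $S$ if $S\subseteq X\cup Y\cup Z$ and $S$ meets both $X$ and $Y$. A set is *constrained* if some statement of $M$ constrains it. Continuing the numbering of de Campos (1996), consider this axiom:

(C10) Union of constraints: the union of two constrained sets is constrained.

The first step holds for arbitrary dependency models.

**Theorem 2** *Every dependency model that violates C10 is hard.*

**Proof:** Let $T$ be minimal among the unconstrained sets that are unions of two constrained sets. Then $T$ has at least two maximal constrained subsets. The union of any two of them is unconstrained, and so equals $T$. Fix two, $A$ and $B$, and put $W=A\cap B$. Any other contains both $T\setminus A$ and $T\setminus B$, and therefore omits an element of $W$. Thus:

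(∗) Every constrained subset of $T$ omits all of $A\setminus B$, or all of $B\setminus A$, or some element of $W$.

*The distribution.* Give every variable outside $W$ a label $\pm1$. In addition, give one variable of $A\setminus B$ an even site $y$, and one variable of $B\setminus A$ an odd site $y'$. Let $\sigma$ and $\sigma'$ be the products of the labels in $A\setminus B$ and in $B\setminus A$, respectively.

Let $0<\eta<1/(2N)$. Give each $\gamma\in W$ two labels, with probabilities $\eta$ and $1-\eta$, and let $t_\gamma$ equal $1$ and $-\eta/(1-\eta)$ on them. Let $\pi$ be the product distribution with these marginals on $W$ and uniform marginals elsewhere. Put $t=\prod_{\gamma\in W}t_\gamma$, which is $1$ if $W$ is empty, and $\mu=E_\pi t^2$. Then $-\eta/(1-\eta)\le t\le1$. Moreover,

$$t=1\text{ with probability at least }(1-\eta)^{n}\text{ under the distribution }t^2\pi/\mu.\tag{3}$$

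Let $\mathcal E$ be the event that $y$ and $y'$ are adjacent and $\sigma=\sigma'$. On this event put $s=y'-y=\pm1$. Define

$$p=\pi\big(1+(1-\eta)\,t\,(N\mathbf 1_{\mathcal E}-1)\big),\qquad w=\pi\,t\,\sigma\,s\,\mathbf 1_{\mathcal E},\qquad h=t\,\sigma\,\mathbf 1_{\mathcal E}\,[y=0]\,[y'=1].$$

The table $p$ is positive. Both $p$ and $h$ are local, with anchors $0$ and $1$.

Each of $p-\pi$ and $w$ vanishes when summed over $A\setminus B$, over $B\setminus A$, or over any one variable of $W$. Indeed, $\mathcal E$ has conditional $\pi$-probability $1/N$ given either block, the two neighbours of a site give opposite values of $s$, and each $t_\gamma$ has mean zero.

It follows that $p+\varepsilon w\in\mathcal P(M)$ for small $|\varepsilon|$. To see this, take a statement $I(X,Y|Z)$ of $M$ and put $R=X\cup Y\cup Z$. If $X$ or $Y$ misses $T$, the statement holds because the variables outside $T$ are independent of each other and of $T$. Otherwise $R\cap T$ is constrained, and by (∗) the marginal on $R$ is the product $\pi_R$.

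So $w$ is a tangent direction at $p$. Since

$$h\cdot w=\frac{\mu}{2N^2},\tag{4}$$

no influence function is constant, and $V(p,h)>0$.

*An upper bound on $V(p,h)$.* Represent the sites by $1,\dots,2N$ and put $F(j)=(-1)^j j/(2N)$. For adjacent $y$ and $y'$,

$$F(y)+F(y')=[y=0]\,[y'=1]-\frac{s}{2N}.$$

The function $m=t\sigma F(y)$ depends only on $A$, and has $\pi$-mean zero in each variable of $A$ separately. Take a statement $I(X,Y|Z)$ constraining $A$, with $R$ as above, so that $p_R=\pi_R$. For $q\in\mathcal P(M)$, $\log q_R$ is a function of $x_{X\cup Z}$ plus a function of $x_{Y\cup Z}$. Each summand omits a variable of $A$, so Lemma 1 applies to $m$. It applies in the same way to $m'=t\sigma'F(y')$.

Thus $h-m-m'$ is an influence function. Its absolute value is $|t|/(2N)$ on $\mathcal E$, and at most $2|t|$ elsewhere. Since $E_pt^2=\mu$, we obtain from (3), as $\eta\to0$,

$$V(p,h)\le\frac{\mu}{4N^2}+4E_\pi\big[t^2\big(1-(1-\eta)t\big)\big]=\frac{\mu}{4N^2}\,(1+o(1)).\tag{5}$$

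*A lower bound for formulas.* Let $\varphi$ be $d$-explicit. If $y$ is far, then by (E) and Lemma 2, $\varphi$ is unchanged when $y'=y+1$ is replaced by $y'=y-1$, whereas $w$ changes sign. Hence $\varphi\cdot w=\varphi\cdot w_0$, where $w_0$ is the restriction of $w$ to the cells with $y$ near.

The entries of $w_0$ sum to zero, and they involve at most $2\Lambda$ adjacent pairs $(y,y')$. By (3),

$$\sum_x\frac{w_0(x)^2}{p(x)}\le\frac{2\Lambda}{2N^2}\,E_\pi\frac{t^2}{1+(1-\eta)(N-1)t}=\frac{\Lambda\mu}{N^3}\,(1+o(1)).$$

Together with (4), the Cauchy–Schwarz inequality gives

$$\mathrm{Var}_p\,\varphi\ge\frac{\mu}{4N\Lambda}\,(1-o(1)),$$

where the error term does not depend on $\varphi$. By (5), the ratio to $V(p,h)$ is at least $(1-o(1))N/\Lambda$. It remains to choose $\eta$ small. □

The second step is purely graphical.

**Theorem 3** *A marginal chain graph model is isomorphic to a chain graph on $U$ if, and only if, it satisfies C10.*

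**Proof:** Let $G$ represent the model. Call two nodes of $U$ *linked* in a moral graph if they are joined there by a path whose interior nodes are all hidden. We first observe:

(L) A set $S\subseteq U$ is unconstrained if, and only if, any two of its nodes are linked in $G^m_{\mathrm{an}(S)}$.

Indeed, two nodes that are not linked are separated by the other nodes of $U\cap\mathrm{an}(S)$, and this statement constrains $S$. Conversely, a linking path survives in every larger anterior set, and no other node of $U$ blocks it.

For necessity, suppose that there are no hidden nodes, and let $S\neq\emptyset$ be unconstrained. Choose $\alpha\in S$ in a component $\tau$ having no child in $\mathrm{an}(S)$. By (L), $S\subseteq\tau\cup\mathrm{pa}(\tau)$, so $\mathrm{an}(\alpha)=\mathrm{an}(S)$. By (L) again, no subset of $S$ containing $\alpha$ is constrained. So $S$ is not a union of constrained sets.

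For sufficiency, assume C10. Choose $G$ to minimize the number of hidden nodes plus the number of arrows leaving hidden nodes. Every node is then in $\mathrm{an}(U)$. Suppose that hidden nodes exist. Let $Q$ be a connected component of the subgraph that they induce in the moral graph of $G$. Let $S\subseteq U$ be the set of nodes outside $Q$ that are adjacent to $Q$ in that moral graph.

*The set $S$ is unconstrained.* A path of lines and forward arrows from $Q$ to $U$ first leaves $Q$ at a node of $S$. Hence $Q\subseteq\mathrm{an}(S)$. Since the parents of a component are joined in the moral graph, we also have:

(P) A component that has a parent in $Q$, or is contained in $Q$, has all its parents in $Q\cup S$.

A component with a parent in $Q$ meets $Q\cup S$, and so lies in $\mathrm{an}(S)$. Therefore every edge of the moral graph that touches $Q$ is present in $G^m_{\mathrm{an}(S)}$, and $S$ is unconstrained by (L).

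*Choice of a component.* By C10, the constrained subsets of $S$ do not cover $S$. Let $\alpha_0\in S$ lie in none of them. Among the components that meet $S$ and have $\alpha_0$ in their anterior set, choose one, $\tau$, that is anterior to no other. Then $\tau$ has no child in $\mathrm{an}(S)$. In particular, the nodes of $Q\cap\tau$ have no children at all.

Fix $\alpha\in S\cap\tau$. Adding $\alpha_0$ to a set containing $\alpha$ does not change its anterior set. So (L) gives:

(S) Every subset of $S$ containing $\alpha$ is unconstrained.

In $G^m_{\mathrm{an}(S)}$, the neighbours of nodes of $\tau$ lie in $\tau\cup\mathrm{pa}(\tau)$. As $Q$ is connected and adjacent to $\alpha$ there, we obtain:

(T) Either $\tau$ has a parent in $Q$, or else $Q\subseteq\tau$ and $S\subseteq\tau\cup\mathrm{pa}(\tau)$.

*A smaller graph.* Form $H$ from $G$ as follows. Delete the nodes of $Q\cap\tau$ and the arrows from $Q$ into $\tau$. Join all nodes of $S\cap\tau$ by lines, and draw an arrow from each node of $S\setminus\tau$ to each node of $S\cap\tau$.

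The set $\tau'=\tau\setminus Q$ remains connected, because a path in $\tau$ enters and leaves $Q$ through $S$. The graph $H$ is a chain graph, because $\tau$ has no child in $\mathrm{an}(S)$. By (T), $H$ has a smaller count of hidden nodes and arrows leaving them. We reach a contradiction by showing that it has the same separations on $U$.

Take disjoint $X,Y,Z\subseteq U$, and let $A$ and $A'$ be the anterior sets of their union in $G$ and in $H$. If $\tau$ misses $A$, then $A'=A$ and the two moral graphs coincide. So assume $\tau\subseteq A$. A path of lines and forward arrows from $\tau$ to $X\cup Y\cup Z$ survives in $H$ from its last node in $\tau$ onwards. Thus $\tau'\cup S\subseteq A'$. We establish four facts, in which $\mathrm{an}$ always refers to $G$.

(a) *$A\setminus Q\subseteq A'$.* Follow a path of lines and forward arrows from a node of $A\setminus Q$ to $X\cup Y\cup Z$, stopping if it meets $S$. This part avoids $Q$, and so survives in $H$.

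(b) *$A'\subseteq A\cup\mathrm{an}(S)$.* This holds because all new edges lie within $S$.

(c) *Every component $\kappa\subseteq\mathrm{an}(S)\setminus A$ of $G$ has all its parents in $Q\cup S$.*

Suppose first that $\kappa$ contains some $\beta\in S$. Since $\beta\notin\tau\cup\mathrm{pa}(\tau)$, (T) shows that $\tau$ has a parent in $Q$. By (S) and (L), some path links $\alpha$ to $\beta$ in the moral graph of $\mathrm{an}(\{\alpha,\beta\})$. Neither $\tau$ nor $\kappa$ has a child in this anterior set. So the first node of the path outside $\tau$ is a hidden parent of $\tau$, which lies in $Q$ by (P). Hence the whole interior of the path lies in $Q$. Its last node outside $\kappa$ is a parent of $\kappa$ different from $\alpha$, so it lies in $Q$, and (P) applies.

If $\kappa$ misses $S$, it contains a parent of a later component of $\mathrm{an}(S)\setminus A$. By induction from the last components backwards, that node lies in $Q$. As $\kappa$ is connected and misses $S$, we get $\kappa\subseteq Q$, and (P) applies again.

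(d) *A node $\gamma\in A\setminus(Q\cup S)$ has the same neighbours in $G^m_A$ and $H^m_{A'}$.* It lies in $A'$ by (a), and its edges in $G$ and $H$ are the same. Let $\kappa$ be a component having $\gamma$ as a parent, where in $H$ we read $\tau'$ for $\tau$. By (P), $\kappa$ has no parent in $Q$. Its parents are therefore the same in both graphs, using (T) if $\kappa=\tau$. If $\kappa$ lies in $A$, it lies in $A'$ by (a), since the children of $\gamma$ are outside $Q$. The converse follows from (b) and (c).

Now take a path from $X$ to $Y$ avoiding $Z$ in either moral graph. By (d), until it first meets $S$, it stays in $A\setminus Q$ and uses edges common to both graphs. The same is true from the other end. If the path misses $S$, it belongs to both graphs. Otherwise its first and last nodes in $S$ lie in $S\cap A$. If distinct, they are adjacent in $H^m_{A'}$ by construction, and linked in $G^m_A$ by (S) and (L). So both graphs contain a path from $X$ to $Y$ avoiding $Z$. Hence $G$ and $H$ have the same separations on $U$. □

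The third step deals with chordless cycles.

**Theorem 4** *Let $M$ be isomorphic to a chain graph in which some $G^\tau$ is not chordal. Then $M$ is hard. Moreover, for each $d$ and each odd $N>2\Lambda+1$, the factor $N/(2\Lambda)$ in Definition 3 may be replaced by an arbitrarily large number.*

**Proof:** Let $\alpha,\beta_0,\dots,\beta_k$, with $k\ge2$, be a chordless cycle of $G^\tau$. Since $\mathrm{pa}(\tau)$ is complete, we can label the cycle so that its nodes outside $\tau$ are among $\alpha$ and $\beta_k$.

Let $q$ be any positive distribution that is a product of functions on the edges of this cycle and makes $\alpha$ and $\beta_k$ independent. The variables outside $\tau$ are then mutually independent, and the conditional distribution of $\tau$ given them factorizes over $G^\tau$. By (K1), every such $q$ belongs to $\mathcal P(M)$.

*The distribution.* Let $\beta_0$ range over the even sites and $\beta_1,\dots,\beta_k$ over the odd sites. Let all other variables be independent uniform signs. Write $\chi$, $y$ and $y'$ for the values of $\alpha$, $\beta_0$ and $\beta_k$.

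Under $p$, the variables $\beta_0,\dots,\beta_k$ form a Markov chain with $\beta_0$ uniform. At each step, with probability $\eta$, the next value is a uniform odd site. Otherwise, $\beta_1$ is a uniform neighbour of $\beta_0$, and each later variable copies its predecessor. Then $p\in\mathcal P(M)$. Choose $\eta>0$ so that $\delta=1-(1-\eta)^k\le1/2$. The distribution of $(y,y')$ is

$$\nu(y,y')=\frac{1-\delta}{2N}\,[y,y'\text{ adjacent}]+\frac{\delta}{N^2}.$$

Put $h=\chi\,[y=0]\,[y'=N]/\nu(0,N)$. The tables $p$, $\chi$ and $h$ are local, with anchors $0$ and $N$.

*An upper bound on $V(p,h)$.* Let $\theta(y,y')=(-1)^j$ if $\{y,y'\}=\{j,j+1\}$ with $0\le j<N$, and let $\theta=0$ otherwise. As $N$ is odd, $\theta$ has the same row and column sums as $[y=0][y'=N]$. Thus

$$e=\frac{[y=0][y'=N]-\theta}{\nu}$$

has conditional mean zero given $y$, and also given $y'$.

Put $R=\tau\cup\mathrm{pa}(\tau)$. For $q\in\mathcal P(M)$, (K1) expresses $\log q_R$ as a sum of functions on complete sets of $G^\tau$. Each of them is orthogonal to $\chi e$ under $p$. If its set omits $\alpha$, this follows by averaging over $\chi$. Otherwise the set meets the cycle within $\{\alpha,\beta_0\}$ or within $\{\alpha,\beta_k\}$, and it follows from the conditional means of $e$.

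By Lemma 1, $h-\chi e=\chi\theta/\nu$ is an influence function. Therefore

$$V(p,h)\le N\cdot\frac{2N}{1-\delta}\le4N^2.\tag{6}$$

*A lower bound for formulas.* Let $\varphi$ be $d$-explicit, and put $g(y,y')=E_p[\chi\varphi\,|\,y,y']$. Adding a constant to $\varphi$ does not change $g$, so $E_pg^2\le\mathrm{Var}_p\,\varphi$. By (E), $g$ is a limit of formulas of depth at most $d+2n$. Lemma 2 gives

$$g(c-1,c)=g(c+1,c)\quad\text{for every far odd site }c.\tag{7}$$

Each of the two open arcs between $0$ and $N$ contains $(N-1)/2>\Lambda$ odd sites. Choose a far one in each, $c_1$ and $c_2$. Let $f$ be the indicator of the even sites in the arc between $c_1$ and $c_2$ that contains $0$. With $\bar f=E_pf(y)$, put

$$f^*(y')=E_p[f(y)|y']=(1-\delta)\,\frac{f(y'-1)+f(y'+1)}2+\delta\bar f,\qquad\psi=f(y)-f^*(y').$$

For small $|\varepsilon|$, the table

$$p\,\frac{1+\varepsilon\chi f(y)}{1+\varepsilon\chi f^*(y')}$$

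is positive, factorizes over the cycle, and has the same marginal on $\{\alpha,\beta_k\}$ as $p$. So it belongs to $\mathcal P(M)$, and $p\chi\psi$ is a tangent direction. Consequently,

$$E_p[g\psi]=E_p[h\chi\psi]=\psi(0,N)=1-\delta\bar f\ge\tfrac12.$$

This tangent direction also shows that $V(p,h)>0$.

Let $\psi_0$ equal $f(y)-\frac12\big(f(y'-1)+f(y'+1)\big)$ on adjacent pairs, and $0$ elsewhere. It vanishes unless $y'$ is $c_1$ or $c_2$, where it takes opposite values at the two neighbours. So $E_p[g\psi_0]=0$ by (7).

On adjacent pairs, $|\psi-\psi_0|\le\delta$. The remaining pairs have probability at most $\delta$, and on them $|\psi-\psi_0|\le1$. Hence $E_p(\psi-\psi_0)^2\le2\delta$, and the Cauchy–Schwarz inequality yields

$$\mathrm{Var}_p\,\varphi\ge\frac1{8\delta}.$$

By (6), the ratio to $V(p,h)$ is at least $1/(32N^2\delta)$, and $\delta$ can be taken as small as we wish. □

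**Proof of Theorem 1:** If $M$ violates C10, it is hard by Theorem 2. Otherwise, by Theorem 3, it is isomorphic to a chain graph on $U$. It is then isomorphic to a dag by (K2), or hard by Theorem 4.

Formula (2) and its influence function show that statement 1 implies statements 2, 3 and 4. Each of these three is incompatible with hardness, since $N$ is arbitrarily large for fixed $d$. □

## 5. Relationships with other Characterizations

De Campos (1996) showed that a model satisfying the Pearl–Paz axioms, C1–C5 in his numbering, is decomposable exactly when it satisfies strong chordality (C6), or equivalently clique-separability (C8). Theorems 1 and 4 give these axioms a statistical meaning.

**Corollary 1** *Let $M$ satisfy C1–C5. Then $M$ is decomposable if, and only if, it has regular estimators of bounded rank that are within a constant factor of the information bound on all domains. If it is not decomposable, then for every $d$ there is one domain on which all regular estimators of rank at most $d$ have unbounded relative variance.*

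**Proof:** $M$ is isomorphic to an undirected graph (Pearl & Paz, 1985), and the graphs $G^\tau$ are its connected components. Apply (K2) and Theorems 1 and 4. □

For a fixed hard model with at most $r$ values per variable, bounded loss thus requires rank $\Omega(\log r)$. For influence functions of undirected models, this order is exact. The optimal one is the orthogonal projection of $h$ onto the range of the self-adjoint operator $\Theta=\sum_C E_p[\,\cdot\,|x_C]$, where $C$ runs over the cliques. This projection is a polynomial in $\Theta$ of degree at most $|\mathcal X|$. Its coefficients depend only on the eigenvalues, and hence on the traces of the first $|\mathcal X|$ powers of $\Theta$. Repeated squaring expresses all these powers with depth $O(n\log|\mathcal X|)$.

The algebraic characterizations answer a different question. Geiger et al. (2006) identified decomposable undirected models by the rationality of their maximum likelihood estimates. Huh (2014) and Duarte, Marigliano, and Sturmfels (2021) described the form of all rational maximum likelihood estimators. Those results concern one estimator and hold on a fixed domain, however small. Theorem 1 needs large domains, but it covers every regular estimator, arbitrary real functions, and any constant loss of efficiency.

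In semiparametric statistics, Bhattacharya, Nabi, and Shpitser (2022) obtained explicit efficient influence functions for a class of mixed graphs whose independence constraints are those of a dag. Theorem 1 shows that, for models defined by independence statements, no such formula valid for all functionals extends to any other ancestral graph model. The problem embedded in both of our lower bounds is projection onto sums $f(y)+g(y')$. Its role in estimation with known marginals is classical (Bickel, Ritov, & Wellner, 1991).

Theorem 3 is related to the work of Evans (2023) on when a hidden-variable model equals a dag model, and to the description of ancestral graphs by their unconstrained sets (Hu & Evans, 2023). Our use of locality also has precedents in database theory. Acyclic schemes are those that a fixed program of semijoins can fully reduce (Beeri, Fagin, Maier, & Yannakakis, 1983), and locality limits matrix query languages without inversion (Brijder, Geerts, Van den Bussche, & Weerwag, 2019).

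## 6. Concluding Remarks

For marginal chain graph models and positive discrete distributions, there are only two cases. Either the product formula of a dag is exactly efficient, or every regular estimator of bounded rank loses an unbounded factor as the domains grow. The second case is detected by the failure of C10 or, once hidden nodes are removed, by a chordless cycle.

The lower bounds are worst-case statements. They use strongly dependent distributions and selected functionals, so a closed form may still perform well under weak dependence or for a particular query. They also use the differentiability of estimators and the absence of a built-in order on the values.

For arbitrary dependency models we have proved only that C10 is necessary. We have not obtained a complete characterization there, nor for hidden-variable models with equality constraints beyond conditional independence. Both problems remain for future work.

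## References

Abbeel, P., Koller, D., & Ng, A. Y. (2006). Learning factor graphs in polynomial time and sample complexity. *Journal of Machine Learning Research, 7*.

Andersson, S. A., Madigan, D., & Perlman, M. D. (1997). On the Markov equivalence of chain graphs, undirected graphs, and acyclic digraphs. *Scandinavian Journal of Statistics, 24*.

Beeri, C., Fagin, R., Maier, D., & Yannakakis, M. (1983). On the desirability of acyclic database schemes. *Journal of the ACM, 30*.

Bhattacharya, R., Nabi, R., & Shpitser, I. (2022). Semiparametric inference for causal effects in graphical models with hidden variables. *Journal of Machine Learning Research, 23*.

Bickel, P. J., Ritov, Y., & Wellner, J. A. (1991). Efficient estimation of linear functionals of a probability measure P with known marginal distributions. *Annals of Statistics, 19*.

Brijder, R., Geerts, F., Van den Bussche, J., & Weerwag, T. (2019). On the expressive power of query languages for matrices. *ACM Transactions on Database Systems, 44*.

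de Campos, L. M. (1996). Characterizations of decomposable dependency models. *Journal of Artificial Intelligence Research, 5*.

Duarte, E., Marigliano, O., & Sturmfels, B. (2021). Discrete statistical models with rational maximum likelihood estimator. *Bernoulli, 27*.

Evans, R. J. (2023). Latent-free equivalent mDAGs. *Algebraic Statistics, 14*.

Frydenberg, M. (1990). The chain graph Markov property. *Scandinavian Journal of Statistics, 17*.

Geiger, D., Meek, C., & Sturmfels, B. (2006). On the toric algebra of graphical models. *Annals of Statistics, 34*.

Haberman, S. J. (1974). *The Analysis of Frequency Data*. University of Chicago Press.

Hella, L., Libkin, L., Nurmonen, J., & Wong, L. (2001). Logics with aggregate operators. *Journal of the ACM, 48*.

Hu, Z., & Evans, R. J. (2023). Towards standard imsets for maximal ancestral graphs. arXiv:2208.10436.

Huh, J. (2014). Varieties with maximum likelihood degree one. *Journal of Algebraic Statistics, 5*.

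Lauritzen, S. L. (1996). *Graphical Models*. Oxford University Press.

Neyman, J. (1949). Contribution to the theory of the χ² test. In *Proceedings of the Berkeley Symposium on Mathematical Statistics and Probability*.

Pearl, J., & Paz, A. (1985). Graphoids: A graph-based logic for reasoning about relevance relations. Technical report, UCLA.

Richardson, T., & Spirtes, P. (2002). Ancestral graph Markov models. *Annals of Statistics, 30*.

Sadeghi, K. (2016). Marginalization and conditioning for LWF chain graphs. *Annals of Statistics, 44*.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
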